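# On Near-Minimax Active Learning on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner queries a few binary node labels of a known graph and predicts the others. On trees, an efficient learner is known that matches the minimax number of mistakes up to constant factors, without knowing the cutsize of the labeling. The corresponding problem for general graphs has been open since 2010. This paper solves it up to polylogarithmic factors, for batch queries and for adaptive queries. On every graph with $n$ nodes, our polynomial-time learners use $O(Q\log^5 n)$ queries. Their expected number of mistakes is within a factor $O(\log^5 n)$ of the minimax value for $Q$ queries at the true cutsize. We also show that constant factors are impossible, since every learner loses $\Omega(\log n/\log\log n)$ on some graphs. The main tool is a network flow method that fits a cut to noisy labels without exceeding a prescribed cutsize.

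## 1. Introduction

Graph-based learning rests on the assumption that few edges join nodes with different labels. The total weight of these edges is the cutsize. Cesa-Bianchi, Gentile, Vitale and Zappella [1] gave an efficient active learner for trees. For all cutsizes at once, it competes with any fixed query set up to constant factors in queries and mistakes. They left efficient and optimal learning on general graphs open. Guillory and Bilmes list the same gap among their open problems [3, Sec. 6].

Work on general graphs has concentrated on the mistake bound $2\Phi/\Psi(L)$, where $\Phi$ is the cutsize and $\Psi(L)$ measures how well the query set $L$ is connected to the other nodes [2]. One can maximize $\Psi$ using logarithmically more queries [3, 4], or approximate it within $\tilde O(\log^{1.5}n)$ [5]. In contrast to these works, we compete with the minimax number of mistakes itself. Even an exact maximizer of $\Psi$ can make polynomially many mistakes where two queries suffice to make none (Section 6). The adaptive method $S^2$ is near optimal on grids, and its authors ask about optimality on an arbitrary fixed graph [6]. We know of no earlier polylogarithmic guarantee relative to the minimax value on general graphs.

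The main obstacle is that the minimax value can jump when the cutsize grows by one. On a cycle with $Q$ queries, it is zero at cutsize one and of order $n/Q$ at cutsize two. Approximating the graph by a tree, as in [5], distorts cutsizes and therefore does not suffice.

We make the following contributions.

- We give a batch learner that is within polylogarithmic factors of the best randomized batch learner on every graph.
- We give an adaptive learner with the same guarantee against all adaptive learners.
- We show how residual flows remove all distortion of the cutsize.
- We prove that the constant-factor guarantee for trees does not extend to general graphs, whatever the running time.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E,W)$ is connected and has $n\ge2$ nodes. Its weights are positive integers bounded by a polynomial in $n$. Put $q:=\lceil\log_2n\rceil$. We write $\Gamma(S)$ for the weight of the edges leaving $S\subseteq\mathcal V$, and call $S$ a *$K$-set* if $\Gamma(S)\le K$. Cutsize parameters range over the polynomially many integers from zero to the total weight. Counting edges gives
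$$\Gamma(A\setminus B)+\Gamma(B\setminus A)\le\Gamma(A)+\Gamma(B).\tag{1}$$
The minority count of $S$ in a set $I$ is $m_I(S):=\min\{|I\cap S|,|I\setminus S|\}$.

## 2. Learning Clustered Labelings

We identify the unknown labeling with the set $S^*$ of nodes labeled one, and write $\Phi:=\Gamma(S^*)$. It is fixed before learning starts. A learner knows $\mathcal G$, may use randomness, queries some labels and then predicts all labels. A *batch* learner chooses its queries before seeing any answer. An *adaptive* learner may use earlier answers.

For $1\le Q\le n$, define
$$\mathrm{OPT}_{\rm b}(Q,K):=\inf_{\text{learner}}\ \max_{\Gamma(S^*)\le K}\ \mathbb E[\text{number of mistakes}],$$
where the infimum is over batch learners with at most $Q$ queries. These learners may depend on $K$ and use unlimited computation. Define $\mathrm{OPT}_{\rm a}\le\mathrm{OPT}_{\rm b}$ likewise with adaptive learners.

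**Definition 1.** A learner is *$c$-competitive* in a query model if it makes at most $cQ$ queries and, for every $S^*$, at most $c\cdot\mathrm{OPT}(Q,\Phi)$ mistakes in expectation. Here $\mathrm{OPT}$ is the benchmark of that model. The learner is not told $\Phi$.

We use the theorem of Räcke and Shah [7], in the form stated in [5]. In polynomial time one can compute an edge-weighted tree $T$ with leaf set $\mathcal V$ such that
$$\Gamma(S)\le\Gamma_T(S)\le\alpha\,\Gamma(S)\quad\text{for all }S\subseteq\mathcal V,\tag{2}$$
where $\alpha=O(\log^{1.5}n\log\log n)$. Here $\Gamma_T(S)$ is the least weight of a set of tree edges separating $S$ from $\mathcal V\setminus S$. We take $\alpha$ to be an integer with $\alpha\ge q$.

**Theorem 2.** There are polynomial-time learners with input $(\mathcal G,Q)$ that satisfy the following for every $S^*$.

(a) A batch learner makes $O(\alpha Q\log n)$ queries and at most $O(\alpha^2\log n)\cdot\mathrm{OPT}_{\rm b}(Q,\Phi)$ mistakes in expectation.

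(b) An adaptive learner makes $O(\alpha Q\log^3 n)$ queries and at most $O(\alpha^2\log n)\cdot\mathrm{OPT}_{\rm a}(Q,\Phi)$ mistakes in expectation.

In particular, both are $O(\log^5n)$-competitive.

## 3. Fitting Cuts via Network Flows

We root $T$ at an inner node and order $\mathcal V$ by a depth-first traversal, a linearization familiar from online graph prediction [13]. Sets of small cutsize are nearly piecewise constant in this order. The two propositions of this section are proved in the supplementary material.

**Proposition 3.** Let $b\ge8$ be a power of two and let $K\ge1$. A polynomial-time procedure has one of two outcomes.

- It declares $(b,K)$ *inadmissible*. This happens only if $\mathrm{OPT}_{\rm a}(Q,K)\ge b/2$.
- It returns a set $D$ with $|D|\le32qb$ and a partition of the ordered set $\mathcal V\setminus D$ into at most $33Qq$ intervals, called *runs*.

In the second case, call an interval within one run a *segment*. Every family $\mathcal I$ of disjoint segments and every $S\subseteq\mathcal V$ satisfy
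$$\sum_{I\in\mathcal I}\min\{b,m_I(S)\}\le16\alpha b\,\Gamma(S)/K.\tag{3}$$

For admissible $(b,K)$ put
$$R:=5120\,\alpha qb.$$
Cut each run into *blocks* of exactly $R$ consecutive nodes and at most one shorter *remainder*. A block $Y$ is *clean* for $S$ if $m_Y(S)\le b/16$. We have $m\le(R/b)\min\{b,m\}$ for $0\le m\le R$. So (3) gives, for every $K$-set $S$,
$$\sum_{I\text{ block or remainder}}m_I(S)\le16\alpha R,\qquad\#\{\text{blocks not clean for }S\}\le256\alpha.\tag{4}$$

Suppose that some blocks have been assigned labels. A *conflict* of a set $A$ is a node of a labeled block at which the indicator of $A$ differs from the block label.

**Proposition 4.** Let $(b,K)$ be admissible and $1\le K'\le K$. There is a polynomial-time test $\mathrm{Fit}(K')$ with the following properties, for any labels on any collection of blocks.

(a) If some $K'$-set has at most $b/8$ conflicts, the test accepts.

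(b) If the test accepts, some $K'$-set has at most $R/4$ conflicts.

The cutsize is the same in (a) and (b). A single penalized minimum cut would relax both the cutsize and the number of conflicts, as in [8]. Our test examines the dual flow, locates the nodes whose penalties could bias the cut, and solves again without those penalties.

## 4. Statistical Aspects

The benchmarks are bounded from below by three kinds of cut configurations.

**Proposition 5.** Let $s,t$ be positive integers.

(a) If there are $2Q+2t$ disjoint sets, each with at least $s$ nodes and cutsize at most $K/t$, then $\mathrm{OPT}_{\rm a}(Q,K)\ge st/2$.

(b) If there are $2Q+2$ $K$-sets, each containing at least $s$ nodes that lie in none of the others, then $\mathrm{OPT}_{\rm a}(Q,K)\ge s/2$.

(c) Let $P_i,P_i'$, for $i=1,\dots,4Q$, be pairwise disjoint sets of at least $s$ nodes. Suppose that for each $i$ a $K$-set $A_i$ contains $P_i$, avoids $P_i'$, and contains or avoids $P_j\cup P_j'$ for each $j\ne i$. Then $\mathrm{OPT}_{\rm b}(Q,K)\ge s/4$.

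*Proof.* (a) Let $S^*$ be the union of $t$ of the $N=2Q+2t$ sets, chosen uniformly. It is a $K$-set. We may assume that the learner is deterministic and inspects exactly $Q$ of the sets. By symmetry, the number $t'$ of chosen sets left uninspected has mean $t(N-Q)/N\ge t/2$. Given the answers, each uninspected set is chosen with probability $t'/(N-Q)\le1/2$. Any prediction therefore makes at least $st'$ mistakes in conditional expectation.

(b) We use isolating cuts [14]. Let $P_i$ be the private nodes of the $i$th set. Among the sets that contain $P_i$ and avoid all other $P_j$, let $B_i$ be an inclusion-minimal one of least cutsize. It is a $K$-set. The sets $B_i\setminus B_j$ and $B_j\setminus B_i$ are feasible for $i$ and $j$, so by (1) both have least cutsize. Minimality gives $B_i\cap B_j=\emptyset$. Now apply (a) with $t=1$.

(c) Contract each of the $8Q$ sets to a node, and record its membership in $A_1,\dots,A_{4Q}$ as a vector in $\mathbb F_2^{4Q}$. The vectors of $P_i$ and $P_i'$ differ by the $i$th unit vector. The vectors thus span the space affinely, and we can select $4Q$ contracted nodes with distinct vectors. Any two of these terminals are separated by a $K$-set.

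The Gomory–Hu theorem [15] partitions the nodes into cells, with one terminal each, and arranges the cells in a tree. Each tree edge induces a minimum cut between the terminals at its ends. At least $2Q$ cells have degree at most two in this tree. Each such cell has at least $s$ original nodes and is the difference of two nested $K$-sets, the smaller possibly empty.

A batch learner leaves one of these cells unqueried with probability at least $1/2$. Its expected mistakes on the two corresponding labelings then sum to at least $s/2$. ∎

The next statement bounds a noise-tolerant version of the star number [16].

**Corollary 6.** Let $(b,K)$ be admissible and suppose $\mathrm{OPT}_{\rm a}(Q,K')<b/2$. In a collection of labeled blocks, call $Y$ *flippable* if, after reversing its label alone, some $K'$-set has at most $R/4$ conflicts. Then fewer than $16Q$ blocks of the collection are flippable.

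*Proof.* Otherwise $8Q$ flippable blocks $Y_i$ share a label. After complementing if necessary, this label is zero. Let $A_i$ be the corresponding $K'$-sets. A node of $Y_i$ that is missing from $A_i$ is a conflict of $A_i$. A node of $Y_i$ that lies in another $A_j$ is a conflict of $A_j$. There are at most $8Q\cdot R/4$ conflicts in total. Hence at least $4Q\ge 2Q+2$ of the sets have $R/2$ private nodes. Proposition 5(b) gives $\mathrm{OPT}_{\rm a}(Q,K')\ge R/4$, a contradiction. ∎

A *window* is a segment that starts with a block $Y$ and ends with another block $Y'$, such that $\mathrm{Fit}(K)$ accepts the labels $Y\mapsto1$, $Y'\mapsto0$.

**Corollary 7.** Let $K\ge1$.

(a) If $\mathrm{OPT}_{\rm b}(Q,K)<b/2$, any family of disjoint windows has fewer than $512\alpha Q$ members.

(b) If $\mathrm{OPT}_{\rm b}(Q,K)<1/4$, at most $5000\alpha Q$ pairs of consecutive nodes of $\mathcal V$ are separated by some $K$-set.

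*Proof.* Take $b=8$ in (b). In both parts $(b,K)$ is admissible.

Consider disjoint segments $I_1,\dots,I_N$, $K$-sets $A_1,\dots,A_N$, and $0<\tau\le b$. Keep each index independently with probability $\tau/(32\alpha b)$. Given that $i$ is kept, the sum of $\min\{b,m_{I_j}(A_i)\}$ over the other kept indices has mean at most $\tau/2$, by (3). With probability at least $1/2$ this sum is below $\tau$, and then the truncation at $b$ is inactive. So some index set $\mathcal J$ satisfies
$$|\mathcal J|\ge\frac{\tau N}{64\alpha b},\qquad\sum_{j\in\mathcal J\setminus\{i\}}m_{I_j}(A_i)<\tau\quad\text{for all }i\in\mathcal J.\tag{5}$$

(a) Suppose that there are $512\alpha Q$ disjoint windows $I_j$, and take $A_j$ from Proposition 4(b). With $\tau=b$ we get $|\mathcal J|\ge8Q$.

For $j\in\mathcal J$, delete from the two end blocks of $I_j$ the conflicts of $A_j$. Also delete their nodes on the minority side of $A_i$ in $I_j$, for every $i\in\mathcal J\setminus\{j\}$. By (5), the second kind of deletion removes fewer than $b|\mathcal J|$ nodes in total. For at least $4Q$ indices it removes at most $2b\le R/4$ nodes, so both end blocks retain $R/2$ nodes. Proposition 5(c) gives $\mathrm{OPT}_{\rm b}(Q,K)\ge R/8$, a contradiction.

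(b) At most $2|D|+33Qq\le545\alpha Q$ consecutive pairs are not segments. If the claim fails, we can therefore select $2048\alpha Q$ disjoint two-node segments, each split by a $K$-set. With $\tau=1$, (5) leaves $4Q$ pairs whose $K$-sets split none of the other pairs. Proposition 5(c) with $s=1$ gives a contradiction. ∎

## 5. Computational Aspects

We now prove Theorem 2. Both learners try all scales $b\in\{8,16,\dots,2^{q+3}\}$. In each model, let $b^*$ be the smallest scale exceeding $2\,\mathrm{OPT}(Q,\Phi)$. If $\mathrm{OPT}(Q,\Phi)\ge1/4$, then $\Phi\ge1$, the pair $(b^*,\Phi)$ is admissible, and $b^*\le32\,\mathrm{OPT}(Q,\Phi)$. At this scale,
$$\alpha R=O(\alpha^2\log n)\cdot\mathrm{OPT}(Q,\Phi).\tag{6}$$

To *probe* a set $I$ is to query a uniformly random node of $I$. Predicting the answer on all of $I$ costs at most $2m_I(S^*)$ mistakes in expectation.

**The batch learner.** We partition $\mathcal V$ and probe each part once. This form of learner appears in [2]. Our task is to choose the partition.

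For admissible $(b,K)$, scan the blocks of each run from left to right and collect them into a piece. When the next block would complete a window starting in the current piece, close the piece, make that block a piece by itself, and start a new piece. Each remainder is also a piece. Finally, attach the nodes of $D$ to neighbouring pieces, so that all pieces are intervals of $\mathcal V$. If $D=\mathcal V$, use a single piece.

Let $S$ be a $K$-set. Two clean blocks in one piece have the same majority label. Otherwise $S$ or its complement would have at most $b/8$ conflicts on them, and they would delimit a window by Proposition 4(a). With (4), this gives
$$\sum_{\text{pieces }I}m_I(S)\le16\alpha R+256\alpha R+|D|\le273\alpha R.\tag{7}$$

The learner proceeds as follows.

1. For each scale $b$, let $\Pi_b$ be the above partition for the largest admissible $K$ that yields at most $1100\alpha Q$ pieces. If there is no such $K$, put $\Pi_b=\{\mathcal V\}$.
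2. Find the largest $K\ge0$ for which at most $5000\alpha Q$ pairs of consecutive nodes have minimum cut at most $K$. Break the order at these pairs to obtain $\Pi_0$.
3. Probe each part of the common refinement of all these partitions, and predict the answer on that part.

All the partitions consist of intervals of one order. Their refinement therefore has $O(\alpha Qq)$ parts. Refining a partition does not increase its total minority count.

If $\mathrm{OPT}_{\rm b}(Q,\Phi)<1/4$, Corollary 7(b) shows that step 2 uses $K\ge\Phi$. Then $S^*$ is constant on every part and there are no mistakes.

Otherwise consider $(b^*,\Phi)$. The windows that trigger closings are disjoint, so Corollary 7(a) bounds the number of pieces by $1024\alpha Q+66Qq\le1100\alpha Q$. Hence $\Pi_{b^*}$ is built with some $K\ge\Phi$, and (7) applies to $S^*$. The expected number of mistakes is at most $546\alpha R$. By (6), this proves Theorem 2(a). ∎

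**The adaptive learner.** We generate several candidate labelings and then select one.

*The first candidate.* For each $K$, compute an inclusion-minimal set $L_K$ that meets every nonempty $K$-set. This is done by deleting nodes from $\mathcal V$ one at a time and checking the property with minimum cuts. Take the largest $K$ with $|L_K|\le2Q+1$, and query $L_K$. Such a $K$ exists because $|L_0|=1$.

The $K$-sets consistent with the answers form a chain. Indeed, for two such sets $A$ and $B$, (1) shows that $A\setminus B$ or $B\setminus A$ is a $K$-set. It avoids $L_K$ and is therefore empty. One minimum cut decides whether a consistent $K$-set contains a given node and excludes another. We can thus sort $\mathcal V$ so that all consistent $K$-sets are prefixes. Binary search over the prefixes, with at most $q+1$ queries, yields the first candidate.

Suppose $\mathrm{OPT}_{\rm a}(Q,\Phi)<1/2$. By minimality, each node of $L_\Phi$ lies in a $\Phi$-set containing no other node of $L_\Phi$. Proposition 5(b) gives $|L_\Phi|\le2Q+1$. Hence $K\ge\Phi$, and the first candidate equals $S^*$.

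*A trial at scale $b$.* Take the largest admissible $K$, skipping the scale if there is none. Put $N:=640Qq$ and $p_0:=10240\alpha N$. Initially all blocks are undecided. While the number $p$ of undecided blocks exceeds $p_0$, perform the following round.

1. Sample $N$ distinct undecided blocks uniformly. Label each by a fresh probe.
2. For each other undecided block $Y$ and each $a\in\{0,1\}$, add the label $Y\mapsto a$ to the sample. The *score* of $(Y,a)$ is the least $K'\in\{1,\dots,K\}$ for which $\mathrm{Fit}(K')$ accepts, or $\infty$ if there is none. The *confidence* of $Y$ is the larger of its two scores.
3. Decide the $\lceil p/2\rceil$ unsampled blocks of largest confidence. Predict on each the label with the smaller score.

Afterwards, probe every undecided block and every remainder, and predict the answers on them. Predict zero on $D$. There are at most $q$ rounds, so a trial makes $O(\alpha Qq)$ queries.

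**Proposition 8.** If $\mathrm{OPT}_{\rm a}(Q,\Phi)\ge1/2$, a trial at scale $b^*$ makes at most $600\alpha R$ mistakes with probability at least $0.7$.

*Proof.* Here $K\ge\Phi$, so (3) and (4) apply to $S^*$. We bound two failure events in each round, conditionally on the earlier rounds.

The first event is that more than $p/4$ unsampled blocks have confidence at most $\Phi$. We use the symmetrization argument of [17]. Draw a probe for every undecided block in advance, and condition on these probes. A block $Y$ of confidence at most $\Phi$ is flippable, with $K'=\Phi$, in the sample enlarged by $Y$. For a uniformly chosen unsampled $Y$, these $N+1$ blocks are exchangeable. By Corollary 6, $Y$ is flippable with probability at most $16Q/(N+1)$. Markov's inequality bounds the probability of the first event by $64Q/N=1/(10q)$.

The second event is that $S^*$ has more than $b/16$ conflicts with the sample labels. Let $e_Y$ be its number of conflicts in a probed block $Y$. The probe lands in the minority with probability $m_Y(S^*)/R$, so
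$$\mathbb E\min\{b,e_Y\}\le\min\{b,m_Y(S^*)\}+b\,m_Y(S^*)/R\le2\min\{b,m_Y(S^*)\}.$$
By (3), the sum of $\min\{b,e_Y\}$ over the sample has mean at most $32\alpha bN/p$. The second event thus has probability at most $512\alpha N/p$. Since $p$ at least halves in each round, these probabilities sum to at most $1024\alpha N/p_0=1/10$.

With probability at least $0.8$, neither event occurs in any round. Since $N\le p/4$, every decided block then has confidence above $\Phi$. If such a block is clean, its majority label has score at most $\Phi$ by Proposition 4(a), and is therefore the predicted label. By (4), the decided blocks contribute at most $272\alpha R$ mistakes.

The final probes contribute at most $32\alpha R$ mistakes in expectation, and hence at most $320\alpha R$ with probability at least $0.9$. The set $D$ contributes at most $R$. ∎

*Selection.* Run $q$ independent trials at each scale. This takes $O(\alpha Qq^3)$ queries. Make the first candidate the incumbent, and compare it with the other candidates in turn by a standard pairwise test. In each comparison, query $O(\log n)$ independent uniform nodes at which the two labelings differ, if there are any. Replace the incumbent when the challenger is right on more than $5/8$ of them.

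If $\mathrm{OPT}_{\rm a}(Q,\Phi)<1/2$, the first candidate is $S^*$ and is never replaced.

Otherwise, by Proposition 8, some candidate makes at most $600\alpha R$ mistakes at scale $b^*$, except with probability $0.3^q\le1/n$. By Hoeffding's inequality, all empirical fractions are within $1/8$ of the true ones, except with probability $1/n$. In that case no replacement increases the number of mistakes, and a retained incumbent makes at most three times as many mistakes as its challenger. The output therefore makes at most $1800\alpha R+2$ mistakes in expectation. By (6), this proves Theorem 2(b). ∎

## 6. Examples

The first example shows that a nearly logarithmic loss is unavoidable.

**Proposition 9.** For all integers $Q,J\ge2$ there is an unweighted graph with $n\le2QJ^{2J}$ on which every $c$-competitive learner, in either model, has $c\ge J/3$. For fixed $Q$, this gives $c=\Omega(\log n/\log\log n)$.

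*Proof.* Start with a hub clique of $J^2$ nodes. For each level $j=1,\dots,J$, add $Q-1$ cliques of $J^{2j}$ nodes, each joined to the hub by $j$ edges.

A labeling of cutsize at most $j\le J$ splits no clique. It differs from the hub on at most $j$ cliques, all of level at most $j$. Query one node in the hub and one in each level-$j$ clique, and predict the hub label elsewhere. This shows $\mathrm{OPT}_{\rm b}(Q,j)\le jJ^{2j-2}\le J^{2j-1}$.

Since $\mathrm{OPT}(Q,0)=0$, a competitive learner almost surely predicts zero everywhere when $S^*=\emptyset$. In that execution, one of the $J(Q-1)\ge JQ/2$ outer cliques is queried with probability at most $2c/J$. Let its level be $j$, and make it the true set $S^*$. Competitiveness requires $(1-2c/J)J^{2j}\le cJ^{2j-1}$, so $c\ge J/3$. ∎

The second example concerns the objective $\Psi(L):=\min_{\emptyset\ne S\subseteq\mathcal V\setminus L}\Gamma(S)/|S|$ of [2]. For $s\ge4$, take a hub clique of $s^3$ nodes. Attach $s$ cliques of $s^3$ nodes by two edges each, and one clique of $s$ nodes by a single edge.

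One query in each of the $s+1$ large cliques gives $\Psi\ge1/(s+1)$. Missing a large clique gives $\Psi\le(2s+1)/s^3<1/(s+1)$. So every maximizer with $s+1$ queries misses the small clique. Any predictor using it makes at least $s/2=\Omega(n^{1/4})$ expected mistakes on some labeling of cutsize at most one. Yet $\mathrm{OPT}_{\rm b}(2,1)=0$.

## 7. Conclusion

For both batch and adaptive queries, the best competitive ratio for active learning on general graphs is $(\log n)^{\Theta(1)}$, and a ratio of this form is attained in polynomial time. Our bounds place the exponent between one and five, and its exact value remains open. Our learners choose their queries at random. We do not know whether efficient deterministic learners can compete in the same way with the best deterministic ones.

## References

[1] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Active learning on trees and graphs. *COLT*, 2010.

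[2] A. Guillory and J. Bilmes. Label selection on graphs. *NIPS*, 2009.

[3] A. Guillory and J. Bilmes. Active semi-supervised learning using submodular functions. *UAI*, 2011.

[4] V. Cohen-Addad, S. Lattanzi and S. Meierhans. Algorithms and hardness for active learning on graphs. *ICML*, 2025.

[5] J. John, S. Meierhans and M. Probst Gutenberg. An approximation algorithm for graph label selection. *ICML*, 2026. arXiv:2605.18623.

[6] G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

[7] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. *ESA*, 2014.

[8] A. Hayrapetyan, D. Kempe, M. Pál and Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.

[9] A. Jung. On the duality between network flows and network Lasso. arXiv:1910.01805, 2019.

[10] G. Even, J. Naor, S. Rao and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 1999.

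[11] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[12] T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.

[13] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

[14] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

[15] R. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

[16] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[17] D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

## 8. Supplementary Material

**Proof of Proposition 3.** Process the edges of $T$ from the leaves upward. Let $w_e$ be the weight of edge $e$, and let $n_e$ count the leaves below $e$ that are still connected to its lower end. Delete $e$ if
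$$w_e<K\min\{n_e,b\}/(8b).\tag{8}$$
The components of the resulting forest divide $\mathcal V$ into *groups*. Every group other than that of the root hangs from a deleted edge. For $s\in\{1,2,4,\dots,b\}$, place such a group $X$ in class $s$ if $s\le\min\{|X|,b\}<2s$. Declare $(b,K)$ inadmissible if some class $s$ has $N\ge4Q+4b/s$ groups.

Suppose that this happens. Delete from the original tree only the $N$ edges from which these groups hang. Each has weight less than $Ks/(4b)$. The $N$ components below them have disjoint leaf sets of size at least $s$. Each deleted edge borders at most two of them, so their boundary weights sum to at most $NKs/(2b)$. By (2), at least $N/2$ of these leaf sets have cutsize at most $Ks/b$. Proposition 5(a) with $t=b/s$ gives $\mathrm{OPT}_{\rm a}(Q,K)\ge b/2$.

Now let $(b,K)$ be admissible. At most $2q$ classes are nonempty. Let $D$ be the union of the groups in classes with $b/s>Q$. Each such class has fewer than $8b/s$ groups, each with fewer than $2s$ nodes. Hence $|D|\le32qb$.

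The other classes contain at most $16Qq$ groups in total. For each of these groups, the leaves below its deleted edge form an interval of $\mathcal V$. Break the order at both ends of all these intervals. This divides $\mathcal V\setminus D$ into at most $32Qq+1$ runs, each within one group.

It remains to prove (3). By (2), the indicator of $S$ extends to a two-colouring of $T$ whose bichromatic edges weigh at most $\alpha\Gamma(S)$. For an undeleted edge $e$, let $X_e$ consist of the $n_e$ leaves of its group that lie below it. Within a group, $S$ or its complement is the symmetric difference of the sets $X_e$ over the bichromatic edges of that component.

The function $\min\{b,m_I(\cdot)\}$ is subadditive under symmetric differences. Each $X_e$ splits at most two segments of $\mathcal I$, and $m_I(X_e)\le n_e$. The left side of (3) is therefore at most $\sum_e2\min\{n_e,b\}$, summed over undeleted bichromatic edges. These edges violate (8), so the sum is at most $16\alpha b\,\Gamma(S)/K$. ∎

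**Pruning a Residual Network.** Put
$$\theta:=K/(16\alpha b),\qquad\gamma:=\theta/(4q),\qquad k:=b/2.$$
Let $Z$ be a nonempty union of blocks. Dividing it into segments of $b$ nodes and applying (3) gives
$$\Gamma(S)\ge\theta\,|S\cap Z|\quad\text{whenever }|S\cap Z|\le k.\tag{9}$$

A *flow* assigns numbers $f_{ij}=-f_{ji}$ to the two orientations of each edge, with $|f_{ij}|\le W_{ij}$. Its supplies are $x_i:=\sum_jf_{ij}$, and its *value* is the sum of the positive supplies. Its residual capacities are $c_{ij}:=W_{ij}-f_{ij}\ge0$. The residual capacity leaving a set $A$ is
$$c(A):=\sum_{i\in A,\,j\notin A}c_{ij}=\Gamma(A)-\sum_{i\in A}x_i.\tag{10}$$

The following result says that the expansion (9) largely survives in the residual network. It is in the spirit of expander pruning [12]. The proof combines spreading metrics [10] with a smooth analogue of the shifted-distance partitions of [11].

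**Proposition 10.** Given a flow of value at most $K$, one can find in polynomial time a set $P\subseteq Z$ with $|P|\le2K/\gamma$ such that
$$c(A)\ge(\gamma/4)\,|Z\setminus(A\cup P)|\quad\text{whenever }|Z\setminus A|\le b/8.\tag{11}$$

*Proof.* Minimize $\sum_{v\in Z}p_v$ subject to
$$p_v\ge0,\qquad0\le d_{zv}\le1/k,\qquad p_v+\sum_{z\in Z}d_{zv}=1\qquad(z,v\in Z).$$
We also require that $\gamma d_{zv}$ units can be shipped from $z$ to $v$, for all pairs simultaneously, within the arc capacities $c_{ij}$. This is a feasible linear program of polynomial size. Let $P:=\{v:p_v>1/2\}$ for an optimal solution.

Suppose $|Z\setminus A|\le b/8$. Each $v\in Z\setminus(A\cup P)$ receives at least $\gamma(1/2-b/(8k))=\gamma/4$ from nodes of $A$. All these shipments leave $A$, which proves (11). To bound $|P|$, it suffices to show that the optimal value is at most $K/\gamma$.

Dualize the capacity constraints with multipliers $\ell_{ij}/\gamma\ge0$. Let $\delta(i,v)$ be the directed distance from $i$ to $v$ under the lengths $\ell$, and put $C:=\sum_{(i,j)}c_{ij}\ell_{ij}$. By linear programming duality, the optimal value is the maximum over $\ell$ of
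$$\sum_{v\in Z}\min_{p_v,\,d_{\cdot v}}\Big(p_v+\sum_{z\in Z}d_{zv}\,\delta(z,v)\Big)-C/\gamma.$$
Let $\rho_v$ be the minimum of $1$ and the $k$th smallest of the numbers $\delta(z,v)$, $z\in Z$. The inner minimum is at most $\rho_v$, since we can set $p_v=1$ or use the $k$ nearest nodes equally. It is therefore enough to prove, for every $\ell$,
$$\sum_{v\in Z}\rho_v\le(C+K)/\gamma.\tag{12}$$

For a nonnegative vector $h\in\mathbb R^Z$, define $U(h)_v:=h_v^q/\|h\|_q^{q-1}$, with $U(0):=0$. Then $\|U(h)\|_1=\|h\|_q$. If $0\le h'\le h$ and $h\ne0$, we have $U(h)\ge(\|h'\|_q/\|h\|_q)^{q-1}U(h')$ coordinatewise. By Bernoulli's inequality, the positive parts of $U(h')-U(h)$ sum to at most $(q-1)(\|h\|_q-\|h'\|_q)$. Consequently
$$\|U(h)-U(h')\|_1\le2q\,\big(\|h\|_q-\|h'\|_q\big)\quad\text{for }0\le h'\le h.\tag{13}$$

For $i\in\mathcal V$ and $v\in Z$, put
$$h(i)_v:=\max\{0,\rho_v-\delta(i,v)\},\qquad\phi_i:=\|h(i)\|_q,\qquad u(i):=U(h(i)).$$
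Since $n^{1/q}\le2$, we have $0\le\phi_i\le2$. Also $\phi_z\ge\rho_z$ for $z\in Z$. We estimate the total variation
$$\Delta:=\sum_{\{i,j\}\in\mathcal E}W_{ij}\|u(i)-u(j)\|_1$$
from both sides.

For each $v$, the function $i\mapsto u(i)_v$ is positive at fewer than $k$ nodes of $Z$. Applying (9) to its level sets gives
$$\Delta=\sum_{v\in Z}\int_0^\infty\Gamma(\{i:u(i)_v>t\})\,dt\ \ge\ \theta\sum_{z\in Z}\phi_z\ \ge\ \theta\sum_{z\in Z}\rho_z.\tag{14}$$

Along an arc $(i,j)$, the triangle inequality gives $h(j)_v\le h(i)_v+\ell_{ij}$. The coordinatewise maximum of $h(i)$ and $h(j)$ therefore has $q$-norm at most $\phi_i+2\ell_{ij}$. Comparing both vectors with this maximum in (13) yields
$$\|u(i)-u(j)\|_1\le2q\,(4\ell_{ij}+\phi_i-\phi_j).$$
Multiply by $c_{ij}$ and sum over all arcs. Since $c_{ij}+c_{ji}=2W_{ij}$ and $c_{ij}-c_{ji}=-2f_{ij}$, we obtain
$$2\Delta\le2q\Big(4C-2\sum_i\phi_ix_i\Big)\le8q\,(C+K).$$
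The last step uses $0\le\phi_i\le2$ and the fact that the negative supplies total at most $K$ in absolute value. Together with (14) and $\gamma=\theta/(4q)$, this proves (12). ∎

**Proof of Proposition 4.** Let $Z^+$ and $Z^-$ be the unions of the blocks labeled one and zero. If either is empty, accept, since a constant labeling has no conflicts. Otherwise write $\mathrm{conf}(A):=(Z^+\setminus A)\cup(Z^-\cap A)$ and put $\mu:=\gamma/16$.

We fit the labels by a total-variation-regularized problem and study its dual flow, as is done for the squared loss in [9]. For our loss, the duality is the max-flow min-cut theorem. Start with $P=\emptyset$ and repeat the following steps $q+2$ times. Reject if no iteration accepts.

1. Join a source to $Z^+\setminus P$, and $Z^-\setminus P$ to a sink, by edges of capacity $\mu$. The minimum cut has value
$$\min_{A\subseteq\mathcal V}\ \Gamma(A)+\mu\,|\mathrm{conf}(A)\setminus P|.\tag{15}$$
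Accept if this is at most $K'$.
2. Otherwise scale a maximum flow down to a flow $f$ on $\mathcal G$ of value exactly $K'$. Its supplies lie in $[0,\mu]$ on $Z^+\setminus P$, lie in $[-\mu,0]$ on $Z^-\setminus P$, and vanish elsewhere.
3. Apply Proposition 10 to $(Z^+,f)$ and to $(Z^-,-f)$. Replace $P$ by the union $P'$ of the two resulting sets.

We always have $|P|\le4K/\gamma$. If the test accepts, a minimizer of (15) is a $K'$-set whose number of conflicts is at most
$$K/\mu+4K/\gamma=20K/\gamma=1280\alpha qb=R/4.$$
This proves (b).

For (a), let $A$ be a $K'$-set with at most $b/8$ conflicts. Consider an iteration that does not accept, and put $e:=|\mathrm{conf}(A)\setminus P|$. The supplies in $A$ sum to at least $K'-\mu e$, so (10) gives $c(A)\le\mu e$.

The residual capacity of $-f$ leaving $\mathcal V\setminus A$ also equals $c(A)$. Applying (11) to $A$ for $Z^+$, and to $\mathcal V\setminus A$ for $Z^-$, gives
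$$|\mathrm{conf}(A)\setminus P'|\le8\,c(A)/\gamma\le e/2.$$
Initially $e\le n\le2^q$. After $q+1$ iterations without acceptance, $e=0$. The value (15) is then at most $\Gamma(A)\le K'$, and the next iteration accepts. ∎
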